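# Optimal average sampling intervals for emulated single-input controllers with delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-triggered control (STC) saves transmissions by choosing when a given feedback law is sampled. We determine how the best possible saving scales with the bound $\tau$ on the transmission delay, in the small delay case. We consider disturbance-free single-input nonlinear plants whose linearization is unstable, has no eigenvalues on the imaginary axis, and is stabilized by the linearized feedback. For almost every such linearized loop, the largest long-run average sampling interval that a causal mechanism can guarantee together with local asymptotic stability obeys one of two laws as $\tau\to0$: it is of order $\ln(1/\tau)$, or it stays bounded. Invariant cones in exterior powers decide between the two. The logarithmic law holds if the plant has exactly one unstable eigenvalue. It also holds if the linearized loop is minimal and has a single slowest closed-loop eigenvalue, which is real. The logarithmic order is attained by a dynamic STC mechanism. For an inverted pendulum, this mechanism beats every exponentially stabilizing time-triggered schedule by a factor that is unbounded as $\tau\to0$.

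**Keywords:** Event-triggered and self-triggered control, transmission delays, fundamental limitations

## 1. Introduction

In the emulation approach to Networked Control Systems (NCS), a feedback law is designed in continuous time and a sampling mechanism is added afterwards. Event-triggered control (ETC) finds the sampling instants by monitoring the state, and self-triggered control (STC) computes each of them at the preceding one (Heemels et al., 2012). Both aim at a long average sampling interval.

Most results propose a mechanism and give sufficient conditions for stability, see, e.g., Tabuada (2007) and Anta and Tabuada (2010). Heemels et al. (2010) derive sufficient trade-offs between sampling intervals and delays. Hertneck and Allgöwer (2021, 2022) use a dynamic variable to let a Lyapunov function increase temporarily, the second paper in the presence of unknown bounded delays. Their intervals are limited by finitely many precomputed Lyapunov certificates.

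Less is known about what is best possible. For linear systems, Gleizer et al. (2021) nearly maximize the average interval subject to the deadlines of a reference trigger, and Gleizer and Mazo (2022) give examples in which ETC provably outperforms periodic sampling. Khojasteh et al. (2016) quantify the information carried by event times under unknown delays, and Ranade and Sahai (2017) quantify the growth that can be stabilized through an uncertain actuator. The last two works do not restrict the input to held samples of a prescribed feedback. This leaves open the basic question of emulation: how rarely can a *given* controller be sampled?

In this paper, we answer this question up to constant factors for small delay bounds $\tau$ and almost all single-input loops in the following class. Plant and feedback are continuously differentiable, there are no disturbances, the linearized plant is unstable and hyperbolic, and the linearized closed loop is Hurwitz. Let $T^*(\tau)$ be the largest long-run average sampling interval that a locally stabilizing causal mechanism with intervals of at least $\tau$ can guarantee. We show the following.

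- For almost every linearization, $T^*(\tau)$ is either of order $\ln(1/\tau)$ or of order one. The sign of a threshold $\rho$, defined by invariant cones, decides which. Both cases occur for the same plant with different gains.
- The logarithmic law holds for every loop in the class with exactly one unstable eigenvalue. For minimal linearizations, it also holds whenever the closed loop has a simple real eigenvalue strictly to the right of all others.
- A dynamic STC mechanism attains the logarithmic order. Continuous monitoring can therefore gain at most a constant factor. Time-triggered schedules, periodic or not, cannot in general attain this order with exponential stability.

In the logarithmic case, neither the instability of the plant nor the choice of the controller bounds the average interval. Only the delay does.

Section 2 states the problem. Section 3 introduces the cones and relates them to a root locus. Section 4 contains the mechanism and the main result. Section 5 treats two examples, and Section 6 concludes. The proofs are in the appendix.

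### Notation and definitions

The class $\mathcal{KL}$ is defined as usual. The $k$-th exterior power of $\mathbb R^{n+1}$ is denoted by $\Lambda^k$. A matrix $X$ acts on exterior products by $X^{(k)}(v_1\wedge\dots\wedge v_k)=Xv_1\wedge\dots\wedge Xv_k$, and we set $X^{[k]}:=\frac{d}{dt}(e^{Xt})^{(k)}|_{t=0}$. The map $X\mapsto X^{[k]}$ is an irreducible representation of the Lie algebra of all $(n+1)\times(n+1)$ matrices. The eigenvalues of $X^{[k]}$ are the sums of $k$ eigenvalues of $X$ with distinct indices.

A *proper cone* is a closed convex cone $\mathcal C$ with nonempty interior and $\mathcal C\cap-\mathcal C=\{0\}$. We use the Perron–Frobenius theorem in the following form (Berman and Plemmons, 1994, Ch. 1). If a linear map sends $\mathcal C\setminus\{0\}$ into $\operatorname{int}\mathcal C$, then its spectral radius is a simple eigenvalue and all other eigenvalues have smaller modulus. There are a corresponding eigenvector in $\operatorname{int}\mathcal C$ and a left eigenvector that is positive on $\mathcal C\setminus\{0\}$.

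## 2. Setup

We use the model of Hertneck and Allgöwer (2022) with a scalar input. Plant and controller are

$$\dot x=f(x,\hat u),\qquad u=g(x),$$

where $x(t)\in\mathbb R^n$, $x(0)=x_0$, and $\hat u(t)\in\mathbb R$ is the input held by the actuator. The functions $f$ and $g$ are continuously differentiable and vanish at the origin.

The state is sampled at times $0=t_0<t_1<\dots$. The value $g(x(t_j))$ reaches the actuator after an unknown delay $d_j\in[0,\tau]$ and is held until the next value arrives. Before the first arrival, $\hat u=0$. We consider the small delay case $t_{j+1}-t_j\ge\tau$. We write $\xi:=(x,\hat u)$. Its value at $t_j$, before the $j$-th update, is $\xi_j:=(x(t_j),g(x(t_{j-1})))$, with $\xi_0:=(x_0,0)$.

A *mechanism* is any rule that determines $t_{j+1}\in[t_j+\tau,\infty]$ from $x_0,d_0,\dots,d_j$. This includes time-triggered, self-triggered and event-triggered rules with arbitrary memory.

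**Definition 1.** A mechanism *guarantees the average interval* $T$ if there are a neighborhood $\mathcal R$ of the origin and $\beta\in\mathcal{KL}$ such that, for all $x_0\in\mathcal R$ and all delays,

$$|\xi(t)|\le\beta(|x_0|,t)\ \text{ for all }t\ge0,\qquad \liminf_{j\to\infty}\,t_j/j\ge T.$$

The supremum of these $T$ over all mechanisms is denoted by $T^*(\tau)$.

Let $A,B,K$ be the Jacobians $\partial_xf,\partial_{\hat u}f,\partial_xg$ at the origin, and let $A_c:=A+BK$. Denote the characteristic polynomials of $A$ and $A_c$ by $a$ and $a_c$. Let $\nu$ be the number of eigenvalues of $A$ with positive real part, counted with multiplicity.

**Assumption 1.** $A_c$ is Hurwitz, $\nu\ge1$, and $A$ has no eigenvalue on the imaginary axis.

For $\nu\ge2$, we also use the following generic property.

**Assumption 2.** $(A,B)$ is controllable and $(K,A)$ is observable. Equivalently, $a$ and $a_c$ are coprime.

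Our goal is to find the order of $T^*(\tau)$ as $\tau\to0$.

## 3. Invariant cones for sampled-data loops

In the linearized loop without delay, $\xi$ flows with $F$ and jumps with $P$, where

$$F:=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad P:=\begin{bmatrix}I&0\\K&0\end{bmatrix}=I-bc^\top,\qquad b:=\begin{bmatrix}0\\1\end{bmatrix},\qquad c^\top:=\begin{bmatrix}-K&1\end{bmatrix}.$$

With $Jx:=(x,Kx)$ and $L(x,\hat u):=x$, we have $P=JL$ and $LJ=I$. A sampling interval of length $h$ maps $x$ to $M(h)x$, where

$$M(h):=Le^{Fh}J=I+\int_0^he^{As}ds\,A_c=e^{Ah}\Big(I+\int_0^he^{-As}ds\,BK\Big).\tag{1}$$

We embed $F$ in the family $F_r:=F-rbc^\top$, $r\in\mathbb R$. Since $c^\top(sI-F)^{-1}b=a_c(s)/(s\,a(s))$, the characteristic polynomial of $F_r$ is

$$p_r(s)=s\,a(s)+r\,a_c(s).\tag{2}$$

Let $\mu_1(r),\dots,\mu_{n+1}(r)$ be its roots, ordered by decreasing real part. Under Assumptions 1 and 2, $(F_r,b,c^\top)$ is minimal for all $r$.

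**Definition 2.** Let $1\le k\le n$. The loop *has a $k$-cone at $r$* if there are a nonzero $\omega\in\Lambda^k$ and a nonzero linear functional $\varphi$ such that $\varphi(W^{(k)}\omega)\ge0$ for every finite product $W$ of the matrices $P$ and $e^{F_rt}$, $t\ge0$. The infimum of these $r$ is $\rho_k\in[-\infty,\infty]$, and

$$\rho:=\min\{\rho_1,\dots,\rho_\nu\}.$$

Cones of this kind are related to $k$-positivity (Weiss and Margaliot, 2021) and dominance (Forni and Sepulchre, 2019). Their link to the root locus (2) comes from the scalar input. A rank-one matrix $N$ satisfies $(I-N)^{(k)}=I-N^{[k]}$, and hence

$$F_r^{[k]}=F_{r_0}^{[k]}+(r-r_0)\big(P^{(k)}-I\big).\tag{3}$$

For $r_0=0<r$, this says that $F_r$ describes the mean evolution under Poisson sampling at rate $r$, simultaneously in every exterior power.

**Proposition 1.** Let Assumptions 1 and 2 hold.

(a) If $r>\rho_k$, then there is a proper cone $\mathcal C\subset\Lambda^k$ with $P^{(k)}\mathcal C\subset\mathcal C$ and $(e^{F_rt})^{(k)}(\mathcal C\setminus\{0\})\subset\operatorname{int}\mathcal C$ for all $t>0$. In particular, $\operatorname{Re}\mu_k(r)>\operatorname{Re}\mu_{k+1}(r)$.

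(b) $\rho_k>0$ for all odd $k\le\nu$.

(c) If $A_c$ has a simple real eigenvalue strictly to the right of all its other eigenvalues, then $\rho>0$.

(d) The triples $(A,B,K)$ that satisfy both assumptions and $\rho=0$ form a Lebesgue null set.

*Proof.* See Appendix A.1.

Part (a) gives a graphical test: $\rho_k>0$ as soon as the $k$-th and $(k+1)$-th roots of (2) have equal real parts for some $r>0$.

## 4. Dynamic STC with logarithmic average intervals

### 4.1 General idea

Let $E_u$ be the spectral projection onto the unstable subspace of $A$, and let $Z:=E_uA_c$, which has rank $\nu$. If $Zy=0$, then $A_cy$ lies in the stable subspace of $A$. By (1), there is a constant $C$ such that

$$|M(t)y|\le C|y|\qquad\text{for all }t\ge0,\ y\in\ker Z.\tag{4}$$

A sample taken in $\ker Z$ thus balances the linearized plant, and it can be held until the error caused by the delay has grown. The difficulty is to reach $\ker Z$, since the sampling instants are the only control variables.

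**Condition 1.** There is $\ell\in\mathbb N$ such that for every $x\in\mathbb R^n$ there are $0\le m\le\ell$ and $h_1,\dots,h_m\in[1/\ell,\ell]$ with

$$Z\,M(h_m)\cdots M(h_1)\,x=0.$$

**Proposition 2.** Let Assumption 1 hold. If $\nu=1$, or if Assumption 2 holds and $\rho>0$, then Condition 1 holds.

*Proof.* See Appendix A.2.

The principle that cones in exterior powers are the obstruction to controllability comes from the theory of semigroups in Lie groups (San Martin and Tonelli, 1995; Castelani et al., 2021). A related mechanism governs the lower spectral radius (Bochi and Morris, 2015). We give a direct proof, because $M(h)$ may be singular and cones are excluded only for $k\le\nu$.

### 4.2 Implementation and main result

The mechanism works in cycles. It steers the state close to $\ker Z$, waits for a long time $T$, and then contracts the state with $m_0$ intervals of a short length $h_0$. Its dynamic variable $\eta$ is the list of planned intervals, which is initially empty. We fix $\bar\lambda$ larger than the real part of every eigenvalue of $A$ and set

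$$T:=\frac{\ln(1/\tau)}{2\bar\lambda}.\tag{5}$$

> **Algorithm 1.** Computation of $t_{j+1}$ at time $t_j$, with parameters $h_0,m_0,\delta$.
>
> 1. If $\eta$ is empty and $|\xi_j|>\delta$, set $\eta\leftarrow(h_0)$.
> 2. If $\eta$ is empty and $|\xi_j|\le\delta$, take $h_1,\dots,h_m$ from Condition 1 for $x(t_j)$. Set $\eta\leftarrow(h_1,\dots,h_m,T,h_0,\dots,h_0)$, with $m_0$ copies of $h_0$.
> 3. Remove the first entry $h$ from $\eta$ and set $t_{j+1}\leftarrow t_j+h$.

**Theorem 1.** Let Assumption 1 hold. In each of the following cases, there are $c_1,c_2,\tau_0>0$ such that the stated bounds hold for $0<\tau\le\tau_0$.

(i) If $\nu=1$, or if Assumption 2 holds and $\rho>0$, then

$$c_1\ln(1/\tau)\le T^*(\tau)\le c_2\ln(1/\tau).$$

The lower bound is attained by Algorithm 1 with exponential stability. The set $\mathcal R$ can be any compact neighborhood of the origin in the domain of attraction of $\dot x=f(x,g(x))$, with $c_1$ and $\tau_0$ depending on $\mathcal R$.

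(ii) If Assumption 2 holds and $\rho<0$, then $c_1\le T^*(\tau)\le c_2$.

*Proof.* See Appendix A.3.

Together with Proposition 1(c) and (d), this yields the following.

**Corollary 1.** Almost every $(A,B,K)$ that satisfies Assumption 1 falls under (i) or (ii). Under Assumptions 1 and 2, case (i) applies whenever $A_c$ has a simple real eigenvalue strictly to the right of all its other eigenvalues.

**Remark 1.** Without delays, the sampling rate in case (i) can be driven to zero. The proof gives, for every integer $T\ge1$, a radius $\delta_T$ within which a cycle halves $|\xi_j|$. The overshoot and the number of samples per cycle are bounded independently of $T$. Set $\delta=\delta_1$ and use in the $i$-th cycle the largest $T\le i$ with $|\xi_j|\le\delta_T$. This gives asymptotic stability with $t_j/j\to\infty$.

**Remark 2.** For $\nu=1$, the proof of the lower bound applies to any number of inputs.

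**Remark 3.** Definition 1 prescribes no decay rate. The rate guaranteed for Algorithm 1 is of order $1/T$, so transmissions are saved at the expense of speed.

## 5. Examples

By (1),

$$\det M(h)=e^{h\operatorname{tr}A}\chi(h),\qquad \chi(h):=1+K\int_0^he^{-As}B\,ds=c^\top e^{-Fh}b.\tag{6}$$

### 5.1 An unbounded gain over time-triggered sampling

Consider the inverted pendulum

$$\dot x_1=x_2,\qquad \dot x_2=\sin x_1+\hat u,\qquad u=-4x_1-2x_2.$$

Here $a=s^2-1$ and $a_c=s^2+2s+3$, so $\nu=1$ and Theorem 1(i) applies. The set $\ker Z$ is the line $x_2=-3x_1$. A sample at $(\varepsilon,-3\varepsilon)$ gives $\hat u=2\varepsilon$, under which the linearized pendulum comes to rest at the angle $-2\varepsilon$.

From (6),

$$\det M(h)=e^h-3+3e^{-h}=\tfrac14e^h+3\big(\tfrac12e^{h/2}-e^{-h/2}\big)^2\ge\tfrac14e^h.$$

Suppose that instants $t_j$ fixed in advance give local exponential stability, even if only for zero delay. Then the Jacobians of the maps $x_0\mapsto x(t_j)$ at the origin are bounded. Their determinants are at least $4^{-j}e^{t_j}$, so $\limsup t_j/j\le\ln4$. Algorithm 1 achieves exponential stability with an average interval of at least $c_1\ln(1/\tau)$.

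### 5.2 Both laws for one plant

Consider the benchmark plant of Tabuada (2007),

$$A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},$$

with any stabilizing gain, so that $a_c=s^2+\alpha_1s+\alpha_0$ with $\alpha_0,\alpha_1>0$. Both assumptions hold, $\nu=2$, and $\rho_1>0$ by Proposition 1(b).

To find the sign of $\rho_2$, let $D_r(h):=\det(Le^{F_rh}J)$. If $D_r\ge0$ on $[0,\infty)$, then there is a 2-cone at $r$. Indeed, take $\omega=Je_1\wedge Je_2$ and $\varphi=L^{(2)}$. Then $\varphi(W^{(2)}\omega)=\det(LWJ)$ is a product of values of $D_r$. Conversely, let $r>\rho_2$. The range of $P^{(2)}$ is a line that meets the cone of Proposition 1(a) in a half-line. The map $(Pe^{F_rh})^{(2)}$ acts on this line by the factor $D_r(h)$, so $D_r\ge0$.

With $y=e^{-h}$, partial fractions of $a_c(s)/(s\,a(s))$ give

$$e^{-3h}D_0(h)=\chi(h)=\tfrac12\alpha_0-(1+\alpha_1+\alpha_0)y+\tfrac12(4+2\alpha_1+\alpha_0)y^2.$$

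This parabola has its vertex in $(0,1)$ and discriminant $(1+\alpha_1)^2-2\alpha_0$.

- If $(1+\alpha_1)^2>2\alpha_0$, then $D_r$ takes negative values for all small $|r|$. Hence $\rho>0$, and $T^*(\tau)$ is of order $\ln(1/\tau)$.
- If $(1+\alpha_1)^2<2\alpha_0$, then $D_0>0$. For small $|r|$, $D_r$ is a sum of three real exponentials whose exponents are distinct, whose data are continuous in $r$, and whose dominant coefficient is positive. Positivity therefore persists. Hence $\rho<0$, and $T^*(\tau)$ is bounded.

The usual gain $K=[\,1\ \ {-4}\,]$ belongs to the first case, and $K=[\,-1\ \ {-4}\,]$ to the second.

## 6. Conclusion

For almost all emulated single-input loops that satisfy Assumption 1, we have determined the order of the best average sampling interval under small unknown delays. It is logarithmic in $1/\tau$ unless an invariant cone in an even exterior power keeps it bounded, and dynamic STC attains the logarithmic order. The constants in the upper and lower bounds do not match. The borderline $\rho=0$, a classification for several inputs, and the effect of disturbances are not covered.

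## Appendix A

### A.1 Proof of Proposition 1

**(a)** Choose $r_0<r$ at which the loop has a $k$-cone, with data $\omega,\varphi$. For $s\in\mathbb R$, let

$$b_s:=e^{-F_{r_0}s}b,\qquad c_s^\top:=c^\top e^{F_{r_0}s},\qquad N_s:=b_sc_s^\top,\qquad P_s:=I-N_s=e^{-F_{r_0}s}Pe^{F_{r_0}s}.$$

We first show that the maps $P_s^{(k)}=I-N_s^{[k]}$ have no common nontrivial invariant subspace. It suffices to show that the Lie algebra $\mathfrak g$ generated by the $N_s$ contains all matrices. Since $N_0$ is a projection,

$$[N_0,X]=N_0XP-PXN_0,\qquad [N_0,[N_0,X]]=N_0XP+PXN_0.$$

Taking $X=N_s$ shows that $\mathfrak g$ contains $(c^\top b_s)\,b\,c_s^\top P$ and $(c_s^\top b)\,Pb_sc^\top$. For $s$ near $0$, the scalar factors are nonzero, and by minimality the $b_s$ and the $c_s$ each span $\mathbb R^{n+1}$. In a basis with $N_0=\operatorname{diag}(1,0,\dots,0)$, $\mathfrak g$ thus contains all matrix units of the first row and column. These generate all matrices.

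Let $\mathcal C$ be the closed convex cone generated by the vectors $W^{(k)}\omega$ of Definition 2. It is invariant under $P^{(k)}$ and $(e^{F_{r_0}t})^{(k)}$, $t\ge0$. The subspaces $\mathcal C\cap-\mathcal C$ and $\mathcal C-\mathcal C$ are then invariant for negative $t$ as well, and hence under all $P_s^{(k)}$. The first lies in $\ker\varphi$ and the second contains $\omega$. Therefore $\mathcal C$ is proper.

With $\varepsilon:=r-r_0$, (3) and repeated variation of constants give

$$e^{\varepsilon t}(e^{F_rt})^{(k)}=\sum_{m\ge0}\varepsilon^m\int_{0\le s_1\le\dots\le s_m\le t}\big(e^{F_{r_0}t}P_{s_m}\cdots P_{s_1}\big)^{(k)}ds.$$

Every integrand preserves $\mathcal C$. Suppose that $t>0$ and that the image of some $v\in\mathcal C\setminus\{0\}$ lies on the boundary of $\mathcal C$. A nonzero supporting functional at this point then vanishes on every integrand applied to $v$. By analyticity, it does so for all real $s_1,\dots,s_m$. But the vectors $(P_{s_m}\cdots P_{s_1})^{(k)}v$, $m\ge0$, span a nonzero invariant subspace, which is all of $\Lambda^k$. This is a contradiction.

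By the Perron–Frobenius theorem, $F_r^{[k]}$ has only one eigenvalue of maximal real part. This means $\operatorname{Re}\mu_k(r)>\operatorname{Re}\mu_{k+1}(r)$.

**(b)** Let $k\le\nu$ and suppose $\rho_k\le0$. By (a),

$$\operatorname{Re}\mu_k(r)>\operatorname{Re}\mu_{k+1}(r)\quad\text{for all }r>0.\tag{7}$$

Let $\sigma(r)$ be the mean of these two real parts, which is continuous in $r$. For $r>0$, exactly $k$ roots lie to the right of $\sigma(r)$, so $p_r(\sigma(r))$ has the sign $(-1)^k$.

Since $p_0$ has the root $0$ and $\nu$ roots with positive real part, $\sigma(0)>0$. As $r\to\infty$, $n$ roots tend to those of $a_c$ and one tends to $-\infty$. Hence $\sigma(r)=0$ for some $r>0$. As $p_r(0)=r\,a_c(0)>0$, $k$ is even.

**(c)** Suppose that $\rho_k\le0$ for some $k\le\nu$, so that (7) holds. Enumerate the roots of $p_r$ by continuous functions of $r\ge0$. By (7), each of these branches belongs to the $k$ rightmost roots either for all $r>0$ or for none.

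Let $\alpha$ be the branch that tends to the rightmost eigenvalue of $A_c$. It is of the first kind, so $\operatorname{Re}\alpha(0)>0$. Its limit is a simple real root, so $\alpha(R)$ is real and negative for some large $R$. Let $\gamma$ be a branch with $\gamma(0)=0$, which is of the second kind. Conjugating where necessary, we may assume that $\alpha$ and $\gamma$ lie in the closed upper half-plane.

We have $\operatorname{Re}\alpha(r)>\operatorname{Re}\gamma(r)$ for all $r\ge0$. For $r\ne r'$, we have $\alpha(r)\ne\gamma(r')$, because $p_r$ and $p_{r'}$ are coprime. Thus $\alpha(r)-\gamma(r')$ has a continuous argument $\theta(r,r')$ on $[0,R]^2$ with $\theta(0,0)\in[0,\pi/2)$.

Along the diagonal, the real part is positive, so $|\theta(R,R)|<\pi/2$. Along $r'=0$, the difference stays in the closed upper half-plane, so $\theta(R,0)=\pi$. Along $r=R$, it stays in the closed lower half-plane, so $\theta(R,R)\in[\pi,2\pi]$. This is a contradiction.

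**(d)** Definition 2 and the proof of (a) apply to any minimal triple $(F,b,c^\top)$ with $c^\top b=1$, and are invariant under similarity. They therefore define $\rho_k(p,q)$ for all coprime monic polynomials $p,q$ of degrees $n+1$ and $n$, through a realization of $q/p$.

Normalizing $\omega$ and $\varphi$ shows that having a $k$-cone at a given $r$ is a closed condition on such pairs. By (a), $\rho_k$ is an infimum over rational $r$, so it is measurable. Since $\rho_k(p+rq,q)=\rho_k(p,q)-r$, the set $\mathcal N:=\{\rho_k=0\}$ meets each line $\{(p+rq,q):r\in\mathbb R\}$ at most once. By Fubini's theorem, $\mathcal N$ is a null set.

Replacing $F$ by $F+\sigma I$ multiplies each $W$ by a positive scalar and leaves $\rho_k$ unchanged. Let $\mathcal N_0$ be the set of admissible pairs $(a,a_c)$ with $\rho_k=0$. The map

$$(\sigma,a,a_c)\mapsto\big((s-\sigma)\,a(s-\sigma),\ a_c(s-\sigma)\big)$$

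thus sends $\mathbb R\times\mathcal N_0$ into $\mathcal N$. It is a local diffeomorphism where $a(0)\ne0$, since $\sigma$ is then a simple root of the first component. Hence $\mathcal N_0$ is null. Finally, $(A,B,K)\mapsto(a,a_c)$ is a surjective polynomial map. It is therefore a submersion almost everywhere, and preimages of null sets are null. ∎

### A.2 Proof of Proposition 2

Here a *product* is a matrix $M(h_m)\cdots M(h_1)$ with $m\ge0$ and all $h_i>0$.

**The case $\nu=1$.** Let $q^\top A=\lambda q^\top$ with $\lambda>0$ and $q\ne0$. Set $z(x):=q^\top A_cx$, so that $\ker z=\ker Z$. Let $z(x)>0$ and suppose that $z(\Pi x)\ge0$ for all products $\Pi$. Since $M(t/m)^m\to e^{A_ct}$, we obtain from (1), for all $h>0$,

$$0\le\int_0^\infty z\big(e^{A_ct}M(h)x\big)dt=-q^\top M(h)x=-q^\top x-\frac{e^{\lambda h}-1}{\lambda}z(x).$$

This fails for large $h$.

Let $\mathcal K$ be the subspace of all $x$ with $z(\Pi x)=0$ for every product. For $x\notin\mathcal K$, it follows that there are two products for which $z(\Pi x)$ has strictly opposite signs. By appending very short intervals, we can give them equally many factors. The signs persist for all $x'$ near $x$. For each such $x'$, the segment between the two vectors of intervals contains a zero of $z(\Pi x')$. Covering the unit sphere of a complement of $\mathcal K$ by finitely many such neighborhoods gives Condition 1.

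**The case $\rho>0$.** Let $\mathcal S_\ell$ consist of the positive multiples of products with $m\le\ell$ and $h_i\in[1/\ell,\ell]$. Let $\mathcal S$ be the set of invertible matrices that are interior to some $\mathcal S_\ell$. This set is open. It is closed under multiplication by positive scalars and, from either side, by invertible products. In particular, it is a semigroup.

*Step 1: $\mathcal S$ is nonempty.* In this step, all intervals are so short that $M(h)$ is invertible. From $M'=AM+BK$, (1) and (6),

$$H(h):=M'(h)M(h)^{-1}=A+\frac{BKe^{-Ah}}{\chi(h)}=A_c-\frac{B\,c^\top e^{-Fh}J}{\chi(h)}.$$

By observability, the rows $c^\top e^{-Fh}J$ span all rows. The Lie algebra generated by the $H(h)$ contains $H(0)=A_c$, hence all $By^\top$, and hence $A$. Brackets with $A$ give all $A^iBy^\top$, so by controllability it contains all matrices.

The span of the matrices $\Pi H(h)\Pi^{-1}$ is invariant under conjugation by $M(h)$. Differentiation shows that it is invariant under brackets with $H(h)$. Hence it also contains all matrices.

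For a product $\Pi$, consider the span of the matrices $(\partial\Pi/\partial h_i)\Pi^{-1}$. Passing to a longer product $\Pi\,\Pi'M(h)$ retains these matrices and adds $\Pi\Pi'H(h)(\Pi\Pi')^{-1}$. The span can thus be enlarged until it is the whole space. The map from intervals to products is then a submersion, so $\mathcal S\ne\emptyset$.

*Step 2: reachable directions.* We say that $Y\in\mathcal S$ has *type* $k\ge1$ if $Y=\operatorname{diag}(I,D)$ for a splitting $\mathbb R^n=U\oplus V$ with $\dim U=k$, where $D$ is Schur. Such matrices exist. Indeed, the open set $\mathcal S$ contains a matrix with distinct eigenvalues whose arguments are rational multiples of $\pi$, and a suitable power of it can be normalized to this form. Fix $Y$ of maximal type $k$, and let $E:=\lim Y^j$ be the projection onto $U$ along $V$.

The matrices $\operatorname{diag}(G,D)$ with $G$ near $I$ lie in $\mathcal S$. Every neighborhood of $I$ generates the group of matrices with positive determinant. Consequently,

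$$\text{if }\det G>0,\text{ then }\operatorname{diag}(G,D^j)\in\mathcal S\text{ for some }j.\tag{8}$$

Let $x\ne0$ and $y\in U\setminus\{0\}$. Choose $X_1\in\mathcal S$ with $y_1:=EX_1x\ne0$. Since $Y^jX_1x\to y_1=Yy_1$, for large $j$ some matrix in $\mathcal S$ near $Y$ maps $Y^jX_1x$ exactly to $y_1$. By (8), some $X\in\mathcal S$ therefore maps $x$ to $\pm y$. As $X$ is interior to some $\mathcal S_\ell$, every vector near $x$ is mapped to $\pm y$ by an element of the same $\mathcal S_\ell$. By compactness, one $\ell$ serves the whole unit sphere.

Condition 1 thus holds if $Z\Pi y=0$ for some product $\Pi$ and some $y\in U\setminus\{0\}$. Suppose that there is no such pair. Then $U\cap\ker Z=\{0\}$, so $k\le\nu$, and every product is injective on $U$. We derive a contradiction by constructing a matrix of type $k+1$.

*Step 3: a singular block.* Write $\det_UX:=\det(EX|_U)$. For a basis $u_1,\dots,u_k$ of $U$, let $\omega:=Ju_1\wedge\dots\wedge Ju_k$, and define $\varphi$ by $(EL)^{(k)}v=\varphi(v)\,u_1\wedge\dots\wedge u_k$. For each $W$ in Definition 2 with $r=0$, the matrix $LWJ$ is a product, and $\varphi(W^{(k)}\omega)=\det_U(LWJ)$. Since $\rho_k>0$, some product $\Pi_1$ has $\det_U\Pi_1<0$.

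Scale its intervals by $\theta\in[0,1]$ to obtain $\Pi_\theta$, with $\Pi_0=I$. By analyticity, only finitely many $\Pi_\theta$ are singular. For each of them, $Y\Pi_\theta$ is injective on $U$, so $G\mapsto\det_U(GY\Pi_\theta)$ is a nonzero polynomial on $\mathbb R^{n\times n}$. Choose $G$ outside the zero sets of these polynomials, and so close to $I$ that $GY\in\mathcal S$ and

$$\det\nolimits_U(GY)>0>\det\nolimits_U(GY\Pi_1).$$

This is possible because $EY=E$. Then $\det_U(GY\Pi_\theta)=0$ for some $\theta\in(0,1)$, and this $\Pi_\theta$ is invertible. We have found $X\in\mathcal S$ with $\det_UX=0$. In particular, $k<n$.

*Step 4: increasing the type.* Write $X$ in blocks $X_{ij}$ with respect to $U\oplus V$. After a small perturbation, the singular block $X_{11}$ has rank $k-1$. There is a nilpotent matrix with the same range, and it equals $X_{11}G$ for some invertible $G$. Composing with a reflection along $\ker X_{11}$, we may assume $\det G>0$. By (8) and a choice of basis in $U$, we may thus assume that $X_{11}$ is the companion matrix of $s^k$.

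Let $\varepsilon:=\|D^j\|^{1/(k+1)}>0$, which tends to zero as $j\to\infty$. Pass to a subsequence along which $D^j/\|D^j\|\to D_\infty\ne0$. The adjugate $\operatorname{adj}(-X_{11})$ has rank one. After a small perturbation of $X_{12}$ and $X_{21}$, the matrix

$$R:=X_{21}\operatorname{adj}(-X_{11})X_{12}D_\infty$$

therefore has rank one and trace $\kappa\ne0$.

For $\beta\in[-1,1]^k$, let $\pi_\beta(w):=w^k+\beta_1w^{k-1}+\dots+\beta_k$. Obtain $X_\beta$ from $X$ by replacing $X_{11}$ with the companion matrix $C_\beta$ of $\varepsilon^k\pi_\beta(s/\varepsilon)$. Since $C_\beta\to X_{11}$ uniformly in $\beta$, all $X_\beta$ lie in $\mathcal S$ for large $j$. The Schur complement formula gives

$$\det(sI-X_\beta Y^j)=\det(sI-C_\beta)\,\det\!\Big(sI-\big[X_{22}+X_{21}(sI-C_\beta)^{-1}X_{12}\big]D^j\Big).$$

Put $s=\varepsilon w$ with $|w|=2$, where $|\pi_\beta(w)|\ge1$. Then

$$(sI-C_\beta)^{-1}=\frac{\operatorname{adj}(-X_{11})+o(1)}{\varepsilon^k\pi_\beta(w)},\qquad D^j=\varepsilon^{k+1}\big(D_\infty+o(1)\big),$$

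and therefore

$$\varepsilon^{-n}\det(\varepsilon wI-X_\beta Y^j)\to\pi_\beta(w)\det\Big(wI-\frac{R}{\pi_\beta(w)}\Big)=w^{n-k-1}\big(w\pi_\beta(w)-\kappa\big).\tag{9}$$

The convergence is uniform on the circle and in $\beta$, so the coefficients converge uniformly.

The roots of $w\pi_\beta(w)-\kappa$ are bounded away from zero, uniformly in $\beta$. For large $j$, the left side of (9) thus has exactly $k+1$ roots outside a small fixed disc around zero, and none on its boundary. These roots form a real factor

$$w^{k+1}+\tilde\beta_1w^k+\dots+\tilde\beta_kw-\tilde\kappa.$$

Here $\tilde\beta$ is continuous in $\beta$, and $\tilde\beta-\beta\to0$ uniformly. For large $j$, the map $\beta\mapsto\beta-\tilde\beta$ sends the cube into itself and has a fixed point by Brouwer's theorem. At this point, $\tilde\beta=0$.

The corresponding matrix $X_\beta Y^j\in\mathcal S$ has $k+1$ simple eigenvalues with a common real $(k+1)$-th power, and all its other eigenvalues have smaller modulus. A positive multiple of its $2(k+1)$-th power has type $k+1$. This contradicts the maximality of $k$. ∎

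### A.3 Proof of Theorem 1

**Periodic sampling.** Without delay, an interval of length $h$ maps $x$ to $x+hf(x,g(x))+O(h^2|x|)$, uniformly on compact sets. A quadratic Lyapunov function for $A_c$ thus gives exponential convergence from a ball that is independent of the small period $h$. On bounded time intervals, the sampled solutions converge to the continuous-time ones as $h\to0$, uniformly on $\mathcal R$. Fix $h_0$ so small that $\mathcal R$ is brought into this ball in bounded time and $M(h_0)$ is Schur.

In the linearized loop, an interval of length $h$ with delay $d$ maps $\xi_j$ to $\Psi(h,d)\xi_j$, where

$$\Psi(h,d)=e^{Fh}P+\begin{bmatrix}\int_0^de^{A(h-s)}B\,ds\\0\end{bmatrix}c^\top.$$

Hence, for $d\le h$ and some constant $C$,

$$\|\Psi(h,d)\|\le Ce^{\bar\lambda h},\qquad\|\Psi(h,d)-\Psi(h,0)\|\le C\tau e^{\bar\lambda h}.\tag{10}$$

The matrix $\Psi(h_0,0)=e^{Fh_0}JL$ has the same nonzero eigenvalues as $M(h_0)$, so it is a strict contraction in some norm. For small $\tau$, the delayed nonlinear maps shrink this norm by a fixed factor, on a neighborhood of the origin that is independent of $\tau$. By continuity in the delays, all solutions from $\mathcal R$ enter this neighborhood within a fixed number of steps if $\tau$ is small.

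Periodic sampling is thus exponentially stabilizing on $\mathcal R$. This proves the lower bound in (ii). It also shows that Algorithm 1 reaches $|\xi_j|\le\delta$ in uniformly bounded time, for every $\delta>0$.

**The lower bound in (i).** Condition 1 holds by Proposition 2. Consider a cycle that starts at $\xi_j$, first for the linearized loop without delay. By (4), $|\xi(t)|\le C_0|\xi_j|$ until the end of the long interval, with $C_0$ independent of $T$. We can thus choose $m_0$, independently of $T$, such that the cycle ends with norm at most $|\xi_j|/4$.

A cycle has at most $\ell+1+m_0$ intervals, and all but one of them are bounded independently of $\tau$. By (10) and (5), the delays change the sampled states, and $x(t)$ in between, by at most

$$C_1\tau e^{\bar\lambda T}|\xi_j|=C_1\sqrt\tau\,|\xi_j|,$$

with $C_1$ independent of $\tau$. For small $\tau$, this is at most $|\xi_j|/8$, and all intervals are at least $\tau$.

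Fix such a $\tau$. The duration of a cycle is then bounded. By Gronwall's inequality, the nonlinear terms change the solution by $o(|\xi_j|)$, uniformly over the planned intervals and the delays. Choose $\delta$ such that this change is at most $|\xi_j|/8$ for $|\xi_j|\le\delta$.

Every cycle then at least halves $|\xi_j|$, has bounded overshoot, and is followed directly by another cycle. This gives exponential stability on $\mathcal R$, and

$$\liminf_{j\to\infty}\frac{t_j}{j}\ge\frac{T}{\ell+1+m_0}=\frac{\ln(1/\tau)}{2\bar\lambda(\ell+1+m_0)}.$$

**The upper bound in (i).** Split $\xi=(\xi_u,\xi_c)$ along the unstable and center-stable subspaces of $F$, with $\xi_u=Q\xi$ and $QF=F_uQ$. We claim that $Qb\ne0$. Otherwise $QP=Q$, and $PFJ=JA_c$ gives $QJA_c=F_uQJ$. The spectra of $A_c$ and $F_u$ are disjoint, so $QJ=0$. Since $b$ and the range of $J$ span $\mathbb R^{n+1}$, this gives $Q=0$, contradicting $\nu\ge1$.

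The vector field $(f(x,\hat u),0)$ is $C^1$. By the center-stable manifold theorem (Hirsch et al., 1977), it has a locally invariant graph $\xi_u=\psi(\xi_c)$, where $\psi$ is $C^1$, $\psi(0)=0$ and $D\psi(0)=0$. Let $z:=\xi_u-\psi(\xi_c)$. Below, $o(1)$ refers to $\xi\to0$.

During flows, $\dot z$ vanishes on the graph, and its derivative with respect to $\xi_u$ is $F_u+o(1)$. Thus $\dot z=(F_u+o(1))z$. In a suitable norm, $|z|$ therefore grows at least at some exponential rate $\sigma>0$ near the origin.

Fix a small $\tau$ and a mechanism as in Definition 1. For small $x_0$, the solutions for all delays stay as close to the origin as we wish. At $t_j$, let $z_j:=z(\xi_j)$, and let $v$ be the pending change of $\hat u$. The update changes $z$ by $(Qb+o(1))v$. For $d_j=0$ and $d_j=\tau$, the values of $z$ at time $t_j+\tau$, after this update, are

$$z'=e^{F_u\tau}(z_j+Qbv)+o(1)(|z_j|+|v|),\qquad z''=e^{F_u\tau}z_j+Qbv+o(1)(|z_j|+|v|).$$

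The norm of $(e^{F_u\tau}-I)Qb$ is at least a constant times $\tau$. Solving first for $v$ and then for $z_j$ gives

$$|z_j|+|v|\le\frac C\tau\Big(\max\{|z'|,|z''|\}+o(1)(|z_j|+|v|)\Big),$$

with $C$ independent of $\tau$. For small $x_0$, the last term can be absorbed, so $\max\{|z'|,|z''|\}\ge\tau|z_j|/(2C)$.

Choose a small $x_0\ne0$ in the unstable subspace of $A$, so that $z_0\ne0$. At every sample, choose the delay that attains the maximum. This is possible because $t_j$ does not depend on $d_j$. All $t_j$ are finite, since otherwise $z$ could not stay small. We obtain

$$|z_j|\ge\Big(\frac{\tau e^{-\sigma\tau}}{2C}\Big)^je^{\sigma t_j}|z_0|.$$

As $z_j$ is bounded, $\limsup t_j/j\le\tau+\sigma^{-1}\ln(2C/\tau)$.

**The upper bound in (ii).** Let $k\le\nu$ with $\rho_k<0$, and take $\mathcal C$ from Proposition 1(a) for $r=0$. Set $\sigma_i:=\sum_{l\le i}\operatorname{Re}\mu_l(0)$ and $\theta:=\operatorname{Re}\mu_k(0)/3>0$. The Perron–Frobenius theorem gives right and left eigenvectors $\omega_*$ and $\varphi$ of $F^{[k]}$ for the eigenvalue $\sigma_k$, with $\omega_*\in\operatorname{int}\mathcal C$ and $\varphi>0$ on $\mathcal C\setminus\{0\}$. The vector $\omega_*$ is the wedge product of a basis of the invariant subspace of $F$ for $\mu_1(0),\dots,\mu_k(0)$.

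The map $P^{(k)}$ is nonzero and preserves $\mathcal C$, so it annihilates no interior point of $\mathcal C$. Thus $\omega_0:=P^{(k)}\omega_*\in\mathcal C\setminus\{0\}$ is a wedge product of $k$ vectors in the range of $J$. We can therefore write $\omega_0=Jx_0\wedge\omega'$ with arbitrarily small $x_0\ne0$.

Fix $\tau\le1$ and a mechanism as in Definition 1. Consider the solution from $x_0$ with all delays zero. The variable $\zeta:=(x,\hat u+Kx-g(x))$ jumps exactly by $\zeta^+=P\zeta$, and it flows according to $\dot\zeta=F\zeta+o(|\zeta|)$. Along this solution, we thus have $\dot\zeta=(F+\Delta(t))\zeta$, where $\sup_t\|\Delta(t)\|\to0$ as $x_0\to0$.

We claim that there is $\kappa\in(0,1)$, independent of $\tau$ and of the mechanism, with the following property. If $x_0$ is small enough, then every transition matrix $W$ of $F+\Delta$ over an interval of length $h\ge\tau$ satisfies $W^{(k)}\mathcal C\subset\mathcal C$ and, for all $v\in P^{(k)}\mathcal C$,

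$$\varphi\big((PW)^{(k)}v\big)\ge\kappa\,e^{(\sigma_k-\theta)h}\varphi(v),\qquad\big\|(PW)^{(k-1)}\big\|\le\kappa^{-1}e^{(\sigma_{k-1}+\theta)h}.\tag{11}$$

The second bound follows from Gronwall's inequality, because $F^{[k-1]}$ has spectral abscissa $\sigma_{k-1}$. It is trivial for $k=1$.

For the first bound, consider the pairs $(h,v)$ with $v\in\mathcal C$ and $\varphi(v)=1$ such that either $h\in[1,2]$, or $h\in[0,2]$ and $P^{(k)}v=v$. On this compact set, $\varphi((Pe^{Fh})^{(k)}v)$ is positive, so it has a positive minimum that is independent of $\tau$. For $h\in[\tau,2]$ and small $\Delta$, $W$ is uniformly close to $e^{Fh}$. It then retains half of this minimum, and it satisfies $W^{(k)}\mathcal C\subset\mathcal C$ and $\varphi(W^{(k)}v)\ge e^{(\sigma_k-\theta)h}\varphi(v)$ on $\mathcal C$. A longer interval is cut into pieces with lengths in $[1,2]$, and the minimum is used for the last piece only. This proves the claim.

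Let $\Phi_j$ be the product of the matrices $PW$ over the first $j$ sampling intervals. Then $\Phi_jJx_0=Jx(t_j)$, and so

$$\Phi_j^{(k)}\omega_0=Jx(t_j)\wedge\Phi_j^{(k-1)}\omega'.$$

Since $\sigma_k-\sigma_{k-1}=3\theta$, (11) yields $|x(t_j)|\ge\kappa_0\kappa^{2j}e^{\theta t_j}$ for some $\kappa_0>0$. The same estimate holds with $t_j$ replaced by any finite $t\in[t_{j-1}+\tau,t_j]$. As $x$ is bounded, all $t_j$ are finite and

$$\limsup_{j\to\infty}\frac{t_j}{j}\le\frac{2\ln(1/\kappa)}{\theta}.$$

The right side is independent of $\tau$ and of the mechanism. ∎
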